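\documentclass{amsart}

\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage[T1]{fontenc}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}[section]

\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}

\title[A maximum principle without concavity]{A maximum principle and a turnpike
theorem without concavity in the state, for additive fractional noise with
observed factors}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{document}

\begin{abstract}
We study drift control under additive nondegenerate fractional noise, when the
controller observes the Ornstein--Uhlenbeck factors that make up the noise. The
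coefficients have bounded Lipschitz derivatives in the state, and the Hamiltonian
has a nondegenerate maximum in the control. No concavity in the state is assumed.
On every finite horizon, in every dimension and for all Hurst indices, we prove
that the maximum principle has exactly one solution and that this solution is
optimal. The basis is a global well-posedness theorem for coupled
forward-backward equations. For $H>\frac12$, and a discount rate above the
one-sided Lipschitz constant of the drift, we obtain a unique overtaking optimal
control on the infinite horizon. For a dissipative drift this includes zero
discount, and the law of the optimal process forgets the initial state
exponentially fast. An example shows that the finite horizon result fails when
only the noise itself is observed.
\end{abstract}

\maketitle

\section{Introduction}

We want to maximize the performance functional
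\begin{align*}
J(u)=E\left[\int_0^\infty e^{-\rho t}f(t,X_t,u_t)\,dt\right],\qquad
dX_t=b(t,X_t,u_t)\,dt+\sigma\,dB^H_t .
\end{align*}
Here $X$ takes values in $\R^n$, the components of $B^H$ are independent
fractional Brownian motions with Hurst indices $H=(H_1,\dots,H_m)$, and $\sigma$
is a constant matrix of rank $n$. The rate $\rho\ge0$ may vanish, so controls are
compared in the overtaking sense.

Sufficient maximum principles for fractional diffusions were given by Biagini, Hu,
{\O}ksendal and Sulem \cite{BHOS} on a finite horizon, and by Haadem
\cite{Haadem} on the infinite horizon with partial information. Both ask for a
Hamiltonian that is concave in the state and the control. Growth models with
increasing returns do not have one. Without noise, such a model can have several
extremals, and its long-run behaviour can depend on the initial state
\cite{Skiba}. When $\rho=0$, even the usual transversality condition can fail
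\cite{Halkin}.

On a finite horizon, nondegenerate Brownian noise makes concavity in the state
unnecessary. The forward-backward system of the maximum principle then has only
one solution, by the theorems of Ma, Protter and Yong \cite{MPY} and of Delarue
\cite{Delarue}. These rest on parabolic equations in $\R^n$. For non-Markovian
systems the standard results need a short horizon, or monotonicity or sign
conditions; see \cite{MWZZ}. For fractional noise, necessary conditions are in
\cite{HHS}, and the recent verification theorem of Han, Hu and Li \cite{HHL}
assumes that a stochastic Hamilton--Jacobi--Bellman equation has a smooth
solution. The results on ergodicity \cite{Hairer} and synchronization \cite{BG}
concern drifts that depend on the present state only, whereas an optimal drift
depends on the past of the noise.

We show that the answer for fractional noise depends on the information of the
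controller. Long memory is commonly explained, following Granger \cite{Granger},
by the aggregation of independent factors with short memory. We let the
controller observe these factors. Under the regularity assumptions (A1) and (A2)
of Section~\ref{sec:finite}, we prove the following in every dimension.
\begin{enumerate}
\item For all $H_j\in(0,1)$ and every finite horizon, there is exactly one
extremal, and it is the unique optimal control (Theorem~\ref{thm:finite}). This
follows from a well-posedness theorem for coupled Lipschitz forward-backward
equations with bounded data, which needs no monotonicity
(Theorem~\ref{thm:fbsde}).
\item Let all $H_j\ge\frac12$ and $v\cdot b_xv\le\mu|v|^2$ with $\mu<\rho$. Then
the finite horizon extremals converge, and their limit strictly overtakes every
other control. If $\mu<0$, its law forgets the initial state at an exponential
rate. If $n=1$, it is the only extremal satisfying an explicit transversality
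condition (Theorem~\ref{thm:infinite}).
\end{enumerate}
Example~\ref{ex:partial} shows that (1) is false, for $n=2$ and every
$H\in(\frac12,1)$, if the controller observes only $B^H$. On the other hand, it is
enough to observe the factors of an arbitrarily small part of the noise
(Remark~\ref{rem:small}). Unlike \cite{BHOS,Haadem}, we treat additive noise only.
For $n\ge2$ we do not claim that a decay condition on the adjoint process singles
out the optimum.

The main estimate can be described briefly. If the optimal feedback has Lipschitz
constant $L$, it acts on the time scale $\tau=1/L$. On this scale the fast factors
can imitate a displacement of the state, up to a forecast error that decays at
rate $1/\tau$. For $H>\frac12$ this costs $\tau^{-H}$ in the Cameron--Martin norm.
The result is an inequality $L\le C(1+L^H)$, which bounds $L$.

We use the forecast curve as a state variable, as Viens and Zhang \cite{VZ} do,
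and we extend local solutions by induction, as in \cite{Delarue}. Gradient bounds
based on imitating the controlled directions exactly by the noise are known from
control in infinite dimensions; see Gozzi and Masiero \cite{GM}. Here the
imitation is only approximate, in the spirit of the asymptotic strong Feller
property \cite{HM}. Our coupling follows the weak Harris theorem of \cite{HMS}.
For background on fractional Brownian motion, see \cite{Nualart}.

\section{Preliminaries}

Let $W$ be a two-sided cylindrical Brownian motion on a separable Hilbert space
$\mathfrak h$. Let $\cF_t$ be the completed $\sigma$-algebra generated by its
increments before time $t$, and write $E_t=E[\,\cdot\,|\cF_t]$. We consider a noise
\[
N_r=\int_{-\infty}^rK(r,s)\,dW_s,\qquad r\ge0,\qquad N_0=0,
\]
with deterministic linear maps $K(r,s):\mathfrak h\to\R^n$. Its \emph{forecast} at
time $t$ is the path $N^t_r=E_tN_r$. We assume that $(t,r)\mapsto N^t_r$ has a
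continuous version. Since this field is Gaussian, its supremum over a compact set
has moments of all orders.

Vectors in $\R^n$ are identified with constant paths. The letter $C$ denotes
constants that may change from line to line.

\begin{definition}
Let $0<T\le\infty$. The noise satisfies $(R_T)$ if there are a constant $C_0$ and
injective linear maps $e_\tau:\R^n\to\mathfrak h$, $0<\tau\le1$, such that
$\tau\|e_\tau\|^2\to0$ as $\tau\to0$ and
\[
|K(r,s)e_\tau a-a|\le C_0e^{-(r-s)/\tau}|a|,\qquad 0\le s<r\le T,\quad a\in\R^n .
\]
\end{definition}

For a path $\psi$ we put
\[
\|\psi\|_{t,\tau}=\sup_{t\le r\le T}e^{(r-t)/\tau}|\psi_r| .
\]
This norm increases when $\tau$ decreases. When $T=\infty$, the variable $r$ ranges
over finite times.

\subsection{The factors of a fractional Brownian motion}
Take $\mathfrak h=L^2(0,\infty)$, so that $W$ is a white noise $W(ds,d\lambda)$.
For $H\ne\frac12$ define
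\begin{align}\label{eq:factors}
B_t=c_H\int_{-\infty}^t\int_0^\infty k_H(t,s,\lambda)\,\lambda^{-H}\,W(ds,d\lambda),
\end{align}
where
\[
k_H(t,s,\lambda)=
\begin{cases}
e^{-\lambda\max(-s,0)}-e^{-\lambda(t-s)},&H>\frac12,\\
e^{-\lambda(t-s)}-e^{\lambda s}\mathbf 1_{\{s<0\}},&H<\frac12.
\end{cases}
\]
Thus $B$ is a superposition of independent stationary Ornstein--Uhlenbeck
processes with rates $\lambda$. They enter through their time integrals if
$H>\frac12$, and through their increments if $H<\frac12$. The process $B$ is
Gaussian with stationary increments. Its variance is, in the two cases, $c_H^2$
times
\[
\int_0^\infty\Big(t-\frac{1-e^{-\lambda t}}{\lambda}\Big)\lambda^{-2H}d\lambda
\qquad\text{and}\qquad
\int_0^\infty\frac{1-e^{-\lambda t}}{\lambda}\,\lambda^{-2H}d\lambda .
\]
Each is a finite multiple of $t^{2H}$. So $B$ is a standard fractional Brownian
motion for a suitable $c_H$. For $H=\frac12$ we let $B$ be a Brownian motion.

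The \emph{factor model} is $N=\sigma B^H$, where $\sigma$ has rank $n$ and the $m$
components of $B^H$ are built in this way from independent white noises.

\begin{lemma}\label{lem:R}
The factor model satisfies $(R_T)$ for every $T<\infty$. If all $H_j\ge\frac12$,
it satisfies $(R_\infty)$.
\end{lemma}

\begin{proof}
Consider first one component. We have $E|B^t_r-B^t_{r'}|^2\le|r-r'|^{2H}$, and
$\|K(r,s)\|^2=C(r-s)^{2H-1}$ for $s\ge0$. Kolmogorov's criterion therefore gives a
continuous forecast field. For $H=\frac12$ take $e_\tau=1$.

For $H>\frac12$ let $e_\tau(\lambda)$ be the multiple of
$\lambda^{-H}\mathbf 1_{\{\lambda>1/\tau\}}$ for which
$c_H\int\lambda^{-H}e_\tau\,d\lambda=1$. Then $1-K(r,s)e_\tau$ is an average of
$e^{-\lambda(r-s)}$ over $\lambda>1/\tau$, and $\tau\|e_\tau\|^2=C\tau^{2-2H}\to0$.

For $H<\frac12$ we use the Bessel function $J_1$. Integrating its power series
gives
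\[
\int_0^\infty e^{-\lambda y}\sqrt{A/\lambda}\,J_1(2\sqrt{A\lambda})\,d\lambda
=1-e^{-A/y},\qquad A,y>0 .
\]
Put $A=T(T+1)/\tau$ and
$c_He_\tau(\lambda)=\lambda^He^{-\lambda}\sqrt{A/\lambda}\,J_1(2\sqrt{A\lambda})$.
For $0\le s<r\le T$ we get $1-K(r,s)e_\tau=e^{-A/(1+r-s)}\le e^{-T/\tau}$. Moreover,
\[
\tau\|e_\tau\|^2=C\int_0^\infty\lambda^{2H-1}e^{-2\lambda}
J_1(2\sqrt{A\lambda})^2\,d\lambda\longrightarrow0,
\]
because $J_1$ is bounded and vanishes at infinity.

In general let $\sigma^+$ be a right inverse of $\sigma$, and take
$e_\tau a=((\sigma^+a)_j\,e_\tau^{(j)})_{j\le m}$, where $e_\tau^{(j)}$ belongs to
the $j$-th component.
\end{proof}

\begin{remark}\label{rem:small}
Condition $(R_T)$ is preserved when an independent noise of the above form is
added, or when $N$ is multiplied by a nonzero constant. Let $B'$ and $B''$ be
independent copies of $B^H$, and let $0<\varepsilon<1$. Then
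$\sqrt{1-\varepsilon^2}B'+\varepsilon B''$ is again such a copy.
Lemma~\ref{lem:R} holds for it if we observe the factors of $B''$ and only the path
of $B'$.
\end{remark}

\subsection{A Gaussian decomposition}

\begin{lemma}\label{lem:dec}
Assume $(R_T)$. Let $I_k=[t_k,t_k+\tau]\subset[t,T]$ be finitely many intervals
with disjoint interiors. There are i.i.d.\ nondegenerate Gaussian vectors
$\Gamma_k$ in $\R^n$, whose law depends only on $\tau$, a continuous field
$N^\perp$ independent of them, and deterministic matrices $\varphi_k(r,v)$ such
that
\[
N^r_v-N^t_v=N^\perp(r,v)+\sum_k\varphi_k(r,v)\Gamma_k,\qquad t\le r\le v\le T .
\]
We have $\varphi_k(r,\cdot)=0$ for $r\le t_k$, and for $r\ge t_k$
\begin{align}\label{eq:phi}
\Big\|\varphi_k(r,\cdot)a-\min\Big(1,\frac{r-t_k}{\tau}\Big)a\Big\|_{r,\tau}
\le3C_0e^{-(r-t_k)/\tau}|a| .
\end{align}
For every bounded measurable $\Phi$,
\begin{align}\label{eq:tv}
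|E\Phi(\Gamma_k-a)-E\Phi(\Gamma_k)|\le\tau^{-1/2}\|e_\tau\|\,|a|\,\sup|\Phi| .
\end{align}
\end{lemma}

\begin{proof}
Put $\Gamma_k=(e_\tau^*e_\tau)^{-1}\int_{I_k}e_\tau^*\,dW$. Its covariance is
$\Sigma=\tau(e_\tau^*e_\tau)^{-1}$. Gaussian regression gives the decomposition,
with
\[
\varphi_k(r,v)=\frac1\tau\int_{I_k\cap[0,r]}K(v,s)e_\tau\,ds .
\]
Now \eqref{eq:phi} follows from $(R_T)$. The $L^1$ distance between the densities
of $\Gamma_k$ and $\Gamma_k-a$ is at most
$|\Sigma^{-1/2}a|=\tau^{-1/2}|e_\tau a|$, which gives \eqref{eq:tv}.
\end{proof}

\section{Forward-backward stochastic differential equations}

Let $T<\infty$ and $\Lambda\ge1$. Let $b(t,x,y)\in\R^n$, $h(t,x,y)\in\R^d$ and
$g(x)\in\R^d$ be measurable and $\Lambda$-Lipschitz in each of $x\in\R^n$ and
$y\in\R^d$. Assume that $|b(t,0,0)|$, $|h(t,x,0)|$ and $|g(x)|$ are at most
$\Lambda$. For $t\le T$ and an $\cF_t$-measurable
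$\theta\in L^2(\Omega;C([0,T];\R^n))$, consider on $[t,T]$ the system
\begin{align}\label{eq:fbsde}
\begin{cases}
X_r=\theta_r+N_r-N^t_r+\int_t^rb(s,X_s,Y_s)\,ds,\\[2pt]
Y_r=E_r\big[g(X_T)+\int_r^Th(s,X_s,Y_s)\,ds\big].
\end{cases}
\end{align}
The choice $t=0$, $\theta=x+N^0$ gives $dX=b\,dt+dN$ and $X_0=x$. A \emph{solution
from $(t,\theta)$} is a continuous adapted pair satisfying \eqref{eq:fbsde} whose
supremum is square integrable. Its \emph{forecast curve} at time $r$ is the path
\[
\Theta_r=\theta+N^r-N^t+\int_t^rb(s,X_s,Y_s)\,ds .
\]
We have $X_r=\Theta_r(r)$, and the restriction of a solution to $[r,T]$ is a
solution from $(r,\Theta_r)$. By Gronwall's lemma,
$|Y|\le\Lambda(1+T)e^{\Lambda T}$. Let $M\ge1$ be any constant that bounds $|Y|$
for all solutions from all $(t,\theta)$.

\begin{theorem}[Existence and uniqueness]\label{thm:fbsde}
Assume $(R_T)$. Then \eqref{eq:fbsde} has a unique solution from every
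$(t,\theta)$. It satisfies $Y_r=P(r,\Theta_r)$, where $P$ is deterministic and
continuous, and $P(r,\theta)$ depends only on $\theta|_{[r,T]}$. For all
$a\in\R^n$ and all continuous paths $\theta,\psi$,
\begin{align}\label{eq:lip}
|P(t,\theta+a+\psi)-P(t,\theta)|\le L\big(|a|+\|\psi\|_{t,\tau_0}\big).
\end{align}
The constants $L$ and $\tau_0>0$ depend only on $\Lambda$, $M$, $C_0$ and the
function $\tau\mapsto\|e_\tau\|$.
\end{theorem}

\begin{proof}
Call $t_0\in[0,T]$ \emph{regular} if the following holds for $t\in[t_0,T]$. There
is a unique solution from every $(t,\theta)$, and $Y_t=P(t,\theta)$ for a
deterministic function $P(t,\cdot)$ that is Lipschitz for the supremum norm,
uniformly in $t$. The time $T$ is regular. For a regular $t_0$, let $\ell\ge1$ be
the least constant such that
\[
|P(t,\theta+a)-P(t,\theta)|\le\ell|a|
\qquad\text{for all }t\in[t_0,T],\ \theta\text{ and }a\in\R^n .
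\]

\textit{Step 1: local extension.} Let $0\le t\le t_0$ and
$t_0-t\le1/(2\Lambda(\ell+2))$. For an adapted pair $(z,Y)$ on $[t,t_0]$, put
$X_r=\theta_r+N_r-N^t_r+z_r$ and
\begin{align*}
\tilde z_r&=\int_t^rb(s,X_s,Y_s)\,ds,\\
\tilde Y_r&=E_r\Big[P(t_0,\theta+N^{t_0}-N^t+\tilde z_{t_0})
+\int_r^{t_0}h(s,X_s,Y_s)\,ds\Big].
\end{align*}
Solutions from $(t,\theta)$ correspond exactly to fixed points of this map. It is
a $\frac12$-contraction for the norm $\sup_r\|z_r\|_{L^2}+\sup_r\|Y_r\|_{L^2}$, and
it depends on $\theta$ in a Lipschitz way. If $\theta$ is deterministic, the
iterates starting from zero depend only on the increments of $W$ after $t$. Then
$Y_t=:P(t,\theta)$ is deterministic. The identity $Y_t=P(t,\theta)$ extends to
random $\theta$ with finitely many values by pasting solutions, and to all $\theta$
by approximation. So $t$ is regular. The length of the step depends only on
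$\Lambda$ and $\ell$. It remains to bound $\ell$ independently of $t_0$.

Fix a regular $t_0$. For deterministic $\theta$ and $t_0\le t\le s\le T$,
\begin{align}\label{eq:dp}
P(t,\theta)=E\Phi,\qquad \Phi=P(s,\Theta_s)+\int_t^sh(r,X_r,Y_r)\,dr .
\end{align}
Since $E\|\Theta_s-\theta\|_\infty\to0$ as $s-t\to0$, the function $P$ is
continuous. Hence $Y_r=P(r,\Theta_r)$ for all $r$ simultaneously, and
\begin{align}\label{eq:ode}
\Theta_r=\theta+N^r-N^t+\int_t^rb\big(v,\Theta_v(v),P(v,\Theta_v)\big)\,dv .
\end{align}
This is an ordinary differential equation for the last term. It can be solved for
every continuous field in place of $N^r-N^t$, and so $\Phi$ is a function of
$\theta$ and of that field.

\textit{Step 2: a pathwise estimate.} Put $\tau=1/(16\Lambda\ell)$. Let $A<\infty$
be the least constant such that
\[
|P(t,\theta+\psi)-P(t,\theta)|\le A\|\psi\|_{t,\tau}
\qquad\text{for all }t\in[t_0,T],\ \theta\text{ and }\psi .
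\]
Fix $t\ge t_0$ and let $s=\min(t+\tau,T)$. Take two solutions of \eqref{eq:ode},
possibly with different initial curves and different fields. Write $\Delta$ for
differences between them, and $z_r=\int_t^r\Delta b\,dv$. Suppose that for
$r\in[t,s]$ we have, on $[r,T]$,
\[
\Delta\Theta_r=z_r+a_r+\psi_r,\qquad a_r\in\R^n,\quad|a_r|\le\alpha,
\quad\|\psi_r\|_{r,\tau}\le\beta .
\]
Then $|\Delta X_r|+|\Delta Y_r|\le2\ell|z_r|+Q$, where $Q=2\ell\alpha+(1+A)\beta$.
Since $2\Lambda\ell\tau\le\frac12$, both $\sup_r|z_r|$ and $\int_t^s|\Delta h|\,dr$
are at most $2\Lambda\tau Q$. Thus $\ell|z_s|+\int_t^s|\Delta h|\,dr\le Q/4$, and
\begin{align}\label{eq:path}
|\Delta\Phi|\le\frac{\ell\alpha}{2}+\frac{(1+A)\beta}{4}+
\begin{cases}
\ell|a_s|+A\|\psi_s\|_{s,\tau},&s=t+\tau,\\
\Lambda(\alpha+\beta),&s=T.
\end{cases}
\end{align}

\textit{Step 3: the bound on $A$.} Compare $\theta$ and $\theta+\psi$ under the
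same field. We may take $a_r=0$, $\alpha=0$ and $\beta=\|\psi\|_{t,\tau}$. If
$s=t+\tau$, then $\|\psi\|_{s,\tau}\le\beta/e$. By \eqref{eq:dp} and
\eqref{eq:path},
\[
A\le\frac{1+A}{4}+\frac Ae+\Lambda,\qquad\text{so that}\qquad A\le4\Lambda .
\]

\textit{Step 4: the bound on $\ell$.} Compare $\theta$ and $\theta+a$. If
$t+\tau>T$, use the same field. Then \eqref{eq:path} gives
$|P(t,\theta+a)-P(t,\theta)|\le(\ell/2+\Lambda)|a|$.

If $t+\tau\le T$, apply Lemma~\ref{lem:dec} to the interval $[t,t+\tau]$, and write
$\Phi=\Phi(\theta,N^\perp,\Gamma)$. We compare the solutions with data
$(\theta,N^\perp,\Gamma)$ and $(\theta+a,N^\perp,\Gamma-a)$. By \eqref{eq:phi},
Step~2 applies with
\[
a_r=\Big(1-\frac{r-t}{\tau}\Big)a,\qquad\alpha=|a|,\qquad\beta=3C_0|a| .
\]
Now $a_s=0$. So \eqref{eq:path} and Step~3 give
\[
|\Phi(\theta+a,N^\perp,\Gamma-a)-\Phi(\theta,N^\perp,\Gamma)|\le(\ell/2+C_1)|a|,
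\]
where $C_1\ge\Lambda$ depends only on $\Lambda$ and $C_0$. We also have
$|\Phi|\le3\Lambda M$. Since $\Gamma$ is independent of $N^\perp$, we can use
\eqref{eq:tv} to replace $\Gamma-a$ by $\Gamma$ under the expectation. Taking the
supremum over $t$, $\theta$ and $a$, we obtain
\[
\ell\le\frac\ell2+C_1+3\Lambda M\tau^{-1/2}\|e_\tau\|
=\frac\ell2+C_1+48\Lambda^2M\big(\tau\|e_\tau\|^2\big)^{1/2}\ell .
\]
By $(R_T)$ there is $\tau_*>0$ such that the last term is at most $\ell/4$ when
$\tau<\tau_*$. Hence
\[
\ell\le L:=\max\big(4C_1,\,1/(16\Lambda\tau_*)\big).
\]
Finitely many applications of Step~1 now show that $0$ is regular. Finally,
\eqref{eq:lip} holds with $\tau_0=1/(16\Lambda L)$, because $A\le4\Lambda\le L$.
\end{proof}

\section{A finite horizon maximum principle}\label{sec:finite}

Let $U\subset\R^k$ be closed. A control is \emph{admissible} if it is
$(\cF_t)$-progressively measurable, takes values in $U$, and satisfies
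$E\int_0^T|u_t|^2dt<\infty$ for all $T<\infty$. Controls that agree
$dt\otimes d\mathbb P$-almost everywhere are identified. Put
\[
dX_t=b(t,X_t,u_t)\,dt+dN_t,\quad X_0=x,\qquad
J_T(u)=E\int_0^Te^{-\rho t}f(t,X_t,u_t)\,dt .
\]
Let $G:\R^n\to\R$ be a terminal reward. The Hamiltonian is
\[
\cH(t,x,u,p)=f(t,x,u)+b(t,x,u)\cdot p,\qquad
\cH^*(t,x,p)=\sup_{u\in U}\cH(t,x,u,p).
\]
We make the following assumptions, uniformly in $t$.
\begin{enumerate}
\item[(A1)] The functions $b$ and $f$ are measurable, continuous in $u$ and
differentiable in $x$. The functions $b$, $b_x$ and $f_x$ are Lipschitz in $(x,u)$,
and $b_x$ and $f_x$ are bounded. Further, $|b(t,0,u)|\le C(1+|u|)$ and
$|f(t,0,u)|\le C(1+|u|^2)$. The gradient of $G$ is bounded and Lipschitz.
\item[(A2)] The supremum $\cH^*$ is attained at a point $u^*(t,x,p)$. For each $R$
there is $c_R>0$ such that, for $|p|\le R$ and all $x$ and $u$, we have
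$|u^*(t,x,p)|\le1/c_R$ and
\[
\cH^*(t,x,p)-\cH(t,x,u,p)\ge c_R|u-u^*(t,x,p)|^2 .
\]
\end{enumerate}
For instance, (A2) holds if $U$ is compact and convex, $b$ is affine in $u$ and $f$
is uniformly strongly concave in $u$. It also holds if $U=\R^n$, $b=b_0(t,x)+u$ and
$f=f_0(t,x)-\frac12|u|^2$.

\begin{definition}[Extremal]
An extremal is a triple $(X,u,p)$, where $u$ is admissible with state $X$, and $p$
is a continuous adapted process with square integrable supremum on bounded
intervals, such that $u_t=u^*(t,X_t,p_t)$ and
\begin{align}\label{eq:adjoint}
p_t=E_t\Big[p_s+\int_t^s\big(\nabla_x\cH(r,X_r,u_r,p_r)-\rho p_r\big)dr\Big],
\qquad t\le s .
\end{align}
On a finite horizon $[0,T]$ we also require $p_T=\nabla G(X_T)$. Extremals from
$(t,\theta)$ are defined in the same way, with the state equation written as in
\eqref{eq:fbsde}.
\end{definition}

The process $p$ is the adjoint in current value. Equation \eqref{eq:adjoint} uses
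ordinary conditional expectations. The adjoint equations in \cite{BHOS,Haadem}
contain a Wick integral with respect to $B^H$ instead, and equations of that kind
need not have a solution \cite{BV}.

Fix $\mu\in\R$ such that $v\cdot b_x(t,x,u)v\le\mu|v|^2$ for all arguments. The
equation \eqref{eq:adjoint} is linear in $p$, and its fundamental matrix from $t$ to
$r$ has norm at most $e^{(\mu-\rho)(r-t)}$. Therefore
\begin{align}\label{eq:pbound}
|p_t|\le e^{(\mu-\rho)(s-t)}E_t|p_s|
+\|f_x\|_\infty\int_t^se^{(\mu-\rho)(r-t)}dr .
\end{align}
With $s=T$, this gives a bound $M\ge1$ for all extremals on $[0,T]$. If $\mu<\rho$,
we can choose $M$ independently of $T$.

The function $u^*$ is Lipschitz in $(x,p)$ for $|p|\le M$. Indeed, let $u$ and $u'$
be the maximizers at $(x,p)$ and $(x',p')$. Adding the two inequalities from (A2)
and using (A1), we get
\[
2c_M|u-u'|^2\le C(|x-x'|+|p-p'|)|u-u'| .
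\]
Let $\pi$ be the projection onto the ball of radius $M$. Consider \eqref{eq:fbsde}
with $g=\nabla G$, with drift $b$, and with
\[
h(t,x,y)=f_x+(b_x^{\top}-\mu)\pi y+(\mu-\rho)y,
\]
where $b$, $b_x$ and $f_x$ are evaluated at $(t,x,u^*(t,x,\pi y))$. These
coefficients satisfy the hypotheses of Theorem~\ref{thm:fbsde}. As $\pi y$ is $y$
times a number in $(0,1]$, the estimate \eqref{eq:pbound} also holds for this
system. So its solutions are bounded by $M$, and they are exactly the extremals.

Under $(R_T)$ there is thus a unique extremal from every $(t,\theta)$, and
$p_r=P(r,\Theta_r)$. For deterministic $\theta$, denote its reward by
\[
V(t,\theta)=E\Big[\int_t^Te^{-\rho(r-t)}f(r,X_r,u_r)\,dr+e^{-\rho(T-t)}G(X_T)\Big].
\]
For random $\theta$, the quantity $V(t,\theta)$ is the corresponding conditional
expectation given $\cF_t$, because the field in \eqref{eq:ode} is independent of
$\cF_t$.

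\begin{lemma}\label{lem:hjb}
Assume $(R_T)$, \textup{(A1)} and \textup{(A2)}.
\begin{enumerate}
\item[(i)] The function $a\mapsto V(t,\theta+a)$ has gradient $P(t,\theta+a)$.
\item[(ii)] Let $\beta$ be progressively measurable with
$E\int_t^T|\beta_r|^2dr<\infty$. Put $\Theta_r=\theta+N^r-N^t+\int_t^r\beta_s\,ds$,
$X_r=\Theta_r(r)$ and $P_r=P(r,\Theta_r)$. Then, for $t\le S\le T$,
\[
e^{-\rho S}EV(S,\Theta_S)-e^{-\rho t}EV(t,\theta)
=E\int_t^Se^{-\rho r}\big(P_r\cdot\beta_r-\cH^*(r,X_r,P_r)\big)dr .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $(X,u,p)$ and $(X',u',p')$ be the extremals from $(t,\theta)$ and
$(t,\theta+a)$. The difference $z=X'-X$ is absolutely continuous. By \eqref{eq:lip}
and Gronwall's lemma, $|z|+|u'-u|\le C|a|$. Integrating $e^{-\rho r}p_r\cdot z_r$ by
parts, we find that $V(t,\theta+a)-V(t,\theta)-P(t,\theta)\cdot a$ equals
\begin{align*}
&E\int_t^Te^{-\rho(r-t)}\big[\cH(r,X',u',p)-\cH(r,X,u,p)
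-\nabla_x\cH(r,X,u,p)\cdot z\big]dr\\
&\qquad+e^{-\rho(T-t)}E\big[G(X'_T)-G(X_T)-\nabla G(X_T)\cdot z_T\big].
\end{align*}
Since $\cH(r,X,u,p)\ge\cH(r,X,u',p)$, assumption (A1) shows that this is at most
$C|a|^2$. Exchanging the two extremals and using \eqref{eq:lip} gives the lower
bound $-C|a|^2$.

(ii) Take a partition of $[t,S]$ with mesh $\delta$. On each of its intervals
$[s,s']$, let $(X',u',p')$ be the extremal from $(s,\Theta_s)$, with forecast curve
$\Theta'$. Then $\Theta_r-\Theta'_r$ is the constant path
$z_r=\int_s^r(\beta_v-b(v,X'_v,u'_v))\,dv$, and
\[
E|z_r|^2\le C\delta\int_s^{s'}(1+E|\beta_v|^2)\,dv .
\]
The definition of $V$ and part (i) give
\begin{align*}
e^{-\rho s}V(s,\Theta_s)&=E_s\Big[\int_s^{s'}e^{-\rho r}f(r,X'_r,u'_r)\,dr
+e^{-\rho s'}V(s',\Theta'_{s'})\Big],\\
V(s',\Theta_{s'})&=V(s',\Theta'_{s'})+P_{s'}\cdot z_{s'}+O(|z_{s'}|^2).
\end{align*}
We take expectations and sum over the partition. The quadratic errors add up to
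$O(\delta)$. The differences $X'_r-X_r$ and $u'_r-u^*(r,X_r,P_r)$ are $O(|z_r|)$,
and $P_r$ is bounded and continuous. As $\delta\to0$, the sum therefore tends to
\[
E\int_t^Se^{-\rho r}\big[P_r\cdot\big(\beta_r-b(r,X_r,u^*_r)\big)
-f(r,X_r,u^*_r)\big]dr,\qquad u^*_r=u^*(r,X_r,P_r).
\]
This is the stated expression.
\end{proof}

\begin{theorem}[Maximum principle without concavity]\label{thm:finite}
Let $T<\infty$, and assume $(R_T)$, \textup{(A1)} and \textup{(A2)}. Then there is
exactly one extremal on $[0,T]$. Its control is the unique maximizer of
$J_T(u)+e^{-\rho T}EG(X_T)$. The same holds from every $(t,\theta)$.
\end{theorem}

\begin{proof}
Only optimality remains to be shown. Let $u$ be admissible, and apply
Lemma~\ref{lem:hjb}(ii) with $\beta_r=b(r,X_r,u_r)$. For $S\le T$ we get
\begin{align}\label{eq:weier}
J_S(u)+e^{-\rho S}EV(S,\Theta_S)=EV(0,x+N^0)-I(S),
\end{align}
where
\begin{align}\label{eq:I}
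I(S)=E\int_0^Se^{-\rho r}\big(\cH^*(r,X_r,P_r)-\cH(r,X_r,u_r,P_r)\big)dr\ge0 .
\end{align}
Take $S=T$. By (A2), $I(T)=0$ if and only if $u_r=u^*(r,X_r,P_r)$. This means that
$\Theta$ solves \eqref{eq:ode}, whose only solution is the forecast curve of the
extremal. The proof from $(t,\theta)$ is identical.
\end{proof}

\section{An infinite horizon maximum principle}

In this section we assume $(R_\infty)$, (A1), (A2) and $\mu<\rho$. Then $M$, $L$ and
$\tau_0$ do not depend on the horizon. Paths are now defined on $[0,\infty)$. We
say that a function $\Phi$ of the path is \emph{$K$-Lipschitz at time $t$} if
\[
|\Phi(\theta+a+\psi)-\Phi(\theta)|\le K\big(|a|+\|\psi\|_{t,\tau_0}\big)
\qquad\text{for all }\theta,\ a\text{ and }\psi .
\]

\subsection{Loss of memory of the initial state}

\begin{lemma}\label{lem:couple}
Let $\beta(r,\theta)\in\R^n$ be measurable, and let $\beta(r,\cdot)$ be
$K$-Lipschitz at time $r$. Suppose that $|\beta(r,\theta)|\le K(1+|\theta_r|)$ and
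\[
a\cdot\big(\beta(r,\theta+a)-\beta(r,\theta)\big)\le-|a|^2/K+K|a| .
\]
For deterministic $\theta$, let
$\Theta^\theta_r=\theta+N^r-N^t+\int_t^r\beta(s,\Theta^\theta_s)\,ds$. If $\Phi$ is
$1$-Lipschitz at a time $S\ge t$ and $\Phi(\Theta^\theta_S)$ is integrable, then
\[
|E\Phi(\Theta^{\theta+a}_S)-E\Phi(\Theta^\theta_S)|\le Ce^{-\kappa(S-t)}|a| .
\]
The constants $C$ and $\kappa>0$ depend only on $K$, $\tau_0$ and the noise.
\end{lemma}

\begin{proof}
Choose $\delta\le1$ small, and then $\tau\le\min(\delta,\tau_0)$ small. Put
$t_k=t+k\delta$, and apply Lemma~\ref{lem:dec} to the intervals $[t_k,t_k+\tau]$
with $t_{k+1}\le S$. Let $\Theta$ start from $\theta$ and be driven by
$(N^\perp,\Gamma_k)$. Let $\Theta'$ start from $\theta+a$ and be driven by
$(N^\perp,\Gamma_k+\eta_k)$. We construct the pairs $(\Gamma_k,\Gamma_k+\eta_k)$
successively. Given $N^\perp$ and the earlier pairs, each member of the pair will
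have the Gaussian law of Lemma~\ref{lem:dec}. Then $\Theta$ and $\Theta'$ have the
correct laws.

\textit{One step.} By \eqref{eq:phi}, we can write $\Theta'_r-\Theta_r=a_r+\psi_r$
on $[r,\infty)$, with $a_t=a$ and $\psi_t=0$, so that for $r\in[t_k,t_{k+1}]$
\begin{align*}
a_r&=a_{t_k}+\min\Big(1,\frac{r-t_k}{\tau}\Big)\eta_k
+\int_{t_k}^r\big(\beta(s,\Theta'_s)-\beta(s,\Theta_s)\big)ds,\\
\|\psi_r\|_{r,\tau}&\le e^{-(r-t_k)/\tau}
\big(\|\psi_{t_k}\|_{t_k,\tau}+3C_0|\eta_k|\big).
\end{align*}
Put $D_k=|a_{t_k}|+\|\psi_{t_k}\|_{t_k,\tau}$. By Gronwall's lemma, the integral is
at most $C\delta(D_k+|\eta_k|)$. If $\delta$ and $\tau/\delta$ are small enough, we
therefore have
\begin{align}\label{eq:step}
D_{k+1}\le|a_{t_k}+\eta_k|+\tfrac18(D_k+|\eta_k|).
\end{align}
If $\eta_k=0$, then $\frac{d}{dr}|a_r|\le-|a_r|/K+K+K\|\psi_r\|_{r,\tau}$. Put
$q=e^{-\delta/K}$, and take $\tau$ so small that $K\tau+e^{-\delta/\tau}\le q$. Then
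\begin{align}\label{eq:sync}
D_{k+1}\le qD_k+K\qquad\text{if }\eta_k=0 .
\end{align}

\textit{One round.} Let $q'=(1+q)/2$. Choose $R\ge1$ such that $qD+K/(1-q)\le q'D$
for $D\ge R$. Group the steps into rounds of $\nu$ steps, and let $D$ and $D'$ be
the values of $D_k$ at the beginning and the end of a round. The probabilities
below are conditional on $N^\perp$ and on the earlier rounds.

If $D>R$, take $\eta_k=0$ throughout the round. Then $D'\le q'D$ by
\eqref{eq:sync}.

If $D\le R$, use at each step a coupling that maximizes the probability of
$\eta_k=-a_{t_k}$. After the first failure, take $\eta_k=0$ for the rest of the
round. By \eqref{eq:step}, a success gives $D_{k+1}\le D_k/4$. For $|a|\le R$, the
density $\gamma$ of $\Gamma_k$ satisfies
\[
\int(1+|y|)\,|\gamma(y)-\gamma(y+a)|\,dy\le C|a|,\qquad
\int\min\big(\gamma(y),\gamma(y+a)\big)\,dy\ge c>0 .
\]
So an attempt fails with probability at most $\min(CD_k,1-c)$, and the conditional
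mean of $|\eta_k|$ is at most $CD_k$. It follows that
\[
\mathbb P(D'\le4^{-\nu}D)\ge\max(p_0,1-C_1D),\qquad ED'\le C_2D,
\]
where $p_0\in(0,1)$ and $C_1$ do not depend on $\nu$, while $C_2$ may.

Put $d_0=\min(1,1/(4C_1))$. Choose $\nu$ with $4^{-\nu}R\le d_0/2$, and then
$\varepsilon>0$ with $\varepsilon C_2R\le p_0/4$. For
$w(D)=\min(1,D/d_0)+\varepsilon D$ we obtain
\[
Ew(D')\le
\begin{cases}
D/(4d_0)+C_1D+\varepsilon C_2D\le3D/(4d_0),&D\le d_0,\\
1-p_0/2+\varepsilon C_2R\le1-p_0/4,&d_0<D\le R,\\
1+\varepsilon q'D,&D>R.
\end{cases}
\]
In all cases $Ew(D')\le q''w(D)$, for a fixed $q''<1$.

We iterate this inequality. After the last complete round we take $\eta_k=0$, which
increases the distance by at most a bounded factor. Since
$\varepsilon D\le w(D)\le CD$, we get
$E(|a_S|+\|\psi_S\|_{S,\tau})\le Ce^{-\kappa(S-t)}|a|$. As $\tau\le\tau_0$, the lemma
follows.
\end{proof}

\subsection{Loss of memory of the horizon}
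We write $P^{T,G}$ and $V^{T,G}$ to show the dependence on the horizon and the
terminal reward.

If $\mu<0$, then $V^{T,G}(t,\cdot)$ is $C$-Lipschitz at time $t$, uniformly in $t$
and $T$. For constant perturbations this follows from Lemma~\ref{lem:hjb}(i). For a
perturbation $\psi$, use the same control from $\theta$ and from $\theta+\psi$. The
states differ by $z+\psi$, where $z_t=0$ and
$\frac d{dr}|z_r|\le\mu|z_r|+C|\psi_r|$. So the rewards differ by at most
$C\|\psi\|_{t,\tau_0}$. The claim follows because $V^{T,G}$ is the maximal reward.

\begin{lemma}\label{lem:horizon}
Let $G$ and $G'$ be terminal rewards as in \textup{(A1)}. There are $C$ and
$\kappa>0$ such that, for all $t\le T\le T'$ and all $\theta$,
\[
|P^{T,G}(t,\theta)-P^{T',G'}(t,\theta)|\le Ce^{-\kappa(T-t)} .
\]
\end{lemma}

\begin{proof}
Write $P,V$ and $P',V'$ for the two problems, and $\Psi=V-V'$. The convex function
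$p\mapsto\cH^*(r,x,p)$ has the continuous subgradient $b(r,x,u^*(r,x,p))$, which is
therefore its gradient. Put
\[
\beta(r,\theta)=\int_0^1b\Big(r,\theta_r,
u^*\big(r,\theta_r,\lambda P(r,\theta)+(1-\lambda)P'(r,\theta)\big)\Big)d\lambda .
\]
Then $\cH^*(r,\theta_r,P)-\cH^*(r,\theta_r,P')=\beta\cdot(P-P')$. The function
$\beta(r,\cdot)$ is $C$-Lipschitz at time $r$. Since $u^*$ is bounded,
\begin{align}\label{eq:onesided}
a\cdot\big(\beta(r,\theta+a)-\beta(r,\theta)\big)\le\mu|a|^2+C|a| .
\end{align}
Let $\Theta^\theta$ have drift $\beta$, as in Lemma~\ref{lem:couple}. Applying
Lemma~\ref{lem:hjb}(ii) to $V$ and to $V'$ and subtracting, we get
\[
\Psi(t,\theta)=e^{-\rho(T-t)}E\Psi(T,\Theta^\theta_T).
\]

If $\mu<0$, Lemma~\ref{lem:couple} gives
$|\Psi(t,\theta+a)-\Psi(t,\theta)|\le Ce^{-\kappa(T-t)}|a|$. We let $a\to0$ and use
Lemma~\ref{lem:hjb}(i).

If $\mu\ge0$, let $|a|\le1$. By \eqref{eq:onesided},
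$\Theta^{\theta+a}_T-\Theta^\theta_T$ is a constant path of size at most
$C(1+T-t)e^{\mu(T-t)}$. Hence
\[
|\Psi(t,\theta+a)-\Psi(t,\theta)|\le C\varepsilon^2,\qquad
\varepsilon=e^{-(\rho-\mu)(T-t)/4} .
\]
The gradient $P-P'$ of this function of $a$ is Lipschitz. Taylor's formula with
$|a|=\varepsilon$ gives $|P(t,\theta)-P'(t,\theta)|\le C\varepsilon$.
\end{proof}

Thus $P^\infty=\lim_{T\to\infty}P^{T,G}$ exists, does not depend on $G$, and
satisfies \eqref{eq:lip}.

\subsection{The main theorem}
We denote the Wasserstein distance of order one by $\mathcal W_1$.

\begin{theorem}[Infinite horizon maximum principle and turnpike]\label{thm:infinite}
Assume $(R_\infty)$, \textup{(A1)}, \textup{(A2)}, $\rho\ge0$ and $\mu<\rho$.
\begin{enumerate}
\item[(a)] As $T\to\infty$, the extremals on $[0,T]$ converge in $L^\infty$, on
every bounded time interval, to an extremal $(\hat X,\hat u,\hat p)$ on
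$[0,\infty)$. The limit does not depend on $G$, and $\hat p$ is bounded.
\item[(b)] For every admissible $u\ne\hat u$, the limit
$\lim_{S\to\infty}\big(J_S(\hat u)-J_S(u)\big)$ exists and belongs to $(0,\infty]$.
\item[(c)] Let $\mu<0$, and let $m^x_t$ be the law of
$(\hat X_t,\hat u_t,\hat p_t)$ for the initial state $x$. There are $C$ and
$\kappa>0$ such that
\[
\mathcal W_1(m^x_t,m^{x'}_t)\le Ce^{-\kappa t}|x-x'| .
\]
Suppose also that $b$ and $f$ do not depend on $t$, and that $N$ is the factor model
with all $H_j\ge\frac12$. Then $m^x_t$ converges exponentially fast in
$\mathcal W_1$ to a law that does not depend on $x$.
\item[(d)] Let $n=1$. An extremal $(X,u,p)$ on $[0,\infty)$ equals
$(\hat X,\hat u,\hat p)$ if and only if
\begin{align}\label{eq:trans}
\liminf_{t\to\infty}e^{(\mu-\rho)t}E|p_t|=0 .
\end{align}
\end{enumerate}
\end{theorem}

If $b_x\le0$ and $\rho>0$, we may take $\mu=0$ in (d). Then \eqref{eq:trans} is the
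usual transversality condition for the discounted adjoint $e^{-\rho t}p_t$.

\begin{proof}
(a) Let $\hat\Theta$ start from $x+N^0$ and have the drift
\[
\beta^\infty(r,\theta)=b\big(r,\theta_r,u^*(r,\theta_r,P^\infty(r,\theta))\big).
\]
Put $\hat X_r=\hat\Theta_r(r)$, $\hat p_r=P^\infty(r,\hat\Theta_r)$ and
$\hat u_r=u^*(r,\hat X_r,\hat p_r)$. The convergence follows from
Lemma~\ref{lem:horizon} and Gronwall's lemma. We can then pass to the limit in
\eqref{eq:adjoint}. Note that $\beta^\infty$ satisfies \eqref{eq:onesided}, so
Lemma~\ref{lem:couple} applies to it when $\mu<0$.

(b) Let $X$ and $\Theta$ belong to $u$. Define $I(S)$ by \eqref{eq:I} with
$P_r=P^\infty(r,\Theta_r)$, and put $w_r=u_r-u^*(r,X_r,P_r)$. By (A2),
\[
I(S)\ge c_M\,E\int_0^Se^{-\rho r}|w_r|^2dr .
\]
In particular $I(\infty)>0$, since $w=0$ implies $u=\hat u$. Write
\eqref{eq:weier} for $u$ and for $\hat u$, with $G=0$. Subtracting and letting
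$T\to\infty$, we get $J_S(\hat u)-J_S(u)=I(S)+R_S$, where
\[
R_S=\lim_{T\to\infty}e^{-\rho S}
E\big[V^{T,0}(S,\Theta_S)-V^{T,0}(S,\hat\Theta_S)\big].
\]
The path $\Theta_r-\hat\Theta_r$ is the constant $z_r=X_r-\hat X_r$, and
$\frac d{dr}|z_r|\le\mu|z_r|+C(1+|w_r|)$. Hence
\begin{align}\label{eq:RS}
|R_S|\le Me^{-\rho S}E|z_S|
\le C\int_0^Se^{-(\rho-\mu)(S-r)}e^{-\rho r}(1+E|w_r|)\,dr .
\end{align}
The right side is at most $C(1+I(S)^{1/2})$. This proves (b) if $I(\infty)=\infty$.

Let $I(\infty)<\infty$. We show that $R_S\to0$. If $\rho>0$, the right side of
\eqref{eq:RS} is a convolution of two square integrable functions, so it tends to
zero.

If $\rho=0$, then $\mu<0$, and $E|z_r|$ is bounded by \eqref{eq:RS}. Fix $s>0$. Let
$\tilde\Theta$ start from $\Theta_{S-s}$ at time $S-s$ and have the drift
$\beta^\infty$. By Gronwall's lemma, $\Theta_S-\tilde\Theta_S$ is a constant path of
size at most $Ce^{Cs}\int_{S-s}^S|w_r|\,dr$. To compare $\tilde\Theta$ with
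$\hat\Theta$, apply Lemma~\ref{lem:couple}, conditionally on $\cF_{S-s}$, to the
function $V^{T,0}(S,\cdot)$. This gives
\[
|R_S|\le Ce^{Cs}E\int_{S-s}^S|w_r|\,dr+Ce^{-\kappa s}E|z_{S-s}| .
\]
Let first $S\to\infty$ and then $s\to\infty$. We conclude that the limit in (b) is
$I(\infty)$ in every case.

(c) The triple $(\hat X_t,\hat u_t,\hat p_t)$ is a function of $\hat\Theta_t$ that is
$C$-Lipschitz at time $t$. So the first claim follows from Lemma~\ref{lem:couple},
conditionally on $\cF_0$, and from Kantorovich duality.

Under the additional assumptions, $P^\infty(s,\theta)=P^\infty(0,\theta_{s+\cdot})$,
and the law of the field $(N^{s+r}_{s+v}-N_s)_{r,v\ge0}$ does not depend on $s$. So
the optimal triple restarted from $x$ at time $s$ has the law $m^x_t$ at time
$s+t$. Lemma~\ref{lem:couple} gives
\[
\mathcal W_1(m^x_{s+t},m^x_t)\le Ce^{-\kappa t}E|\hat X_s-x| .
\]
It remains to bound $E|\hat X_s|$. The process
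\[
O_s=\int_0^se^{-(s-r)}dN_r=e^{-s}N_s+\int_0^se^{-(s-r)}(N_s-N_r)\,dr
\]
is bounded in $L^2$. Since
$\frac d{ds}|\hat X_s-O_s|\le\mu|\hat X_s-O_s|+C(1+|O_s|)$, so is $\hat X$.

(d) The bounded process $\hat p$ satisfies \eqref{eq:trans}. Conversely, suppose that
an extremal satisfies \eqref{eq:trans}. By \eqref{eq:pbound} and Fatou's lemma,
$|p|\le M_0:=\|f_x\|_\infty/(\rho-\mu)$. Fix $T$, take $G(x)=M_0x$, and put
\[
D_r=P^{T,G}(r,\Theta_r)-p_r .
\]
This process is bounded and continuous, and $D_T\ge0$.

For $s<T$, let $(X',u',p')$ be the extremal from $(s,\Theta_s)$ for the data $(T,G)$.
Put $z=X'-X$. By \eqref{eq:lip}, $|p'_r-p_r-D_r|\le L|z_r|$. Gronwall's lemma then
gives $|z_r|\le C\int_s^r|D_v|\,dv$. Subtracting the two adjoint equations, we get
\[
|D_s-E_sD_{s'}|\le C\,E_s\int_s^{s'}|D_r|\,dr,\qquad s\le s'\le T .
\]
So $D+C\int|D|$ is a submartingale and $D-C\int|D|$ is a supermartingale. By the
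Doob--Meyer decomposition, $D+\int\alpha D$ is a martingale for some bounded adapted
process $\alpha$. Hence $D_s=E_s[\exp(\int_s^T\alpha_r\,dr)D_T]\ge0$.

The same argument with $-G$ gives
\[
P^{T,-G}(s,\Theta_s)\le p_s\le P^{T,G}(s,\Theta_s).
\]
By Lemma~\ref{lem:horizon}, both bounds tend to $P^\infty(s,\Theta_s)$. Thus $\Theta$
has the drift $\beta^\infty$, and $\Theta=\hat\Theta$.
\end{proof}

\subsection{Examples}
The first example shows the role of the noise, and the second the role of the
information.

\begin{example}[A non-concave problem without discounting]
Let $n=1$, $U=\R$, $\rho=0$, $H\in(\frac12,1)$ and
\[
dX_t=(u_t-X_t)\,dt+\sigma\,dB^H_t,\qquad f(x,u)=A(1-\cos x)-\tfrac12u^2,\qquad A>1 .
\]
For $\sigma=0$ and $X_0=0$, the triple $X=u=p=0$ is an extremal that satisfies
\eqref{eq:trans}. It is not optimal, since a small constant control $v\ne0$ earns the
long-run rate $A(1-\cos v)-\frac12v^2>0$. For every $\sigma\ne0$,
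Theorem~\ref{thm:infinite} applies to the factor model with $\mu=-1$. There is then
exactly one extremal with a bounded adjoint process. It overtakes every other
control, and its limit law is the same for all initial states.
\end{example}

\begin{example}[Partial information]\label{ex:partial}
Let $B=(B_1,B_2)$ have both Hurst indices equal to $H\in(\frac12,1)$. Allow only
controls adapted to $\cE_t=\sigma(B_s:0\le s\le t)$. We construct a problem
\[
dX_t=(A(t)X_t+u_t)\,dt+\varepsilon\,dB_t,\qquad
\text{maximize }E\Big[G(X_1)-\frac12\int_0^1|u_t|^2dt\Big],
\]
with $U=\R^2$, that satisfies (A1) and (A2). The maximum condition under partial
information, as in \cite{Haadem}, reads $u_t=E[p_t|\cE_t]$. It will hold for a
control that is not optimal.

\textit{The coefficients.} Put $\alpha=H-\frac12$. There is a Brownian motion
$\tilde W$ that generates $(\cE_t)$ and is such that, for bounded deterministic $v$,
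\[
\int_0^1v\cdot dB=\int_0^1k\cdot d\tilde W,\qquad
k(s)=c\,s^{-\alpha}\int_s^1(r-s)^{\alpha-1}r^\alpha v(r)\,dr ;
\]
see \cite[Section 5.1]{Nualart}. Take smooth functions $\chi_1,\chi_2\ge0$ that vanish
on $[0,\frac12]$, with $\chi_1=1$ on $[\frac34,1]$ and with $\chi_2\ne0$ supported in
$(\frac34,1)$. Define
\[
\phi_i(r)=-\frac d{dr}\int_r^1(s-r)^{-\alpha}(1-s)^\alpha\chi_i(s)\,ds .
\]
The substitution $s=r+y(1-r)$ shows that $\phi_i$ is smooth on $[0,1]$ and that
$\phi_1>0$ on $[\frac34,1]$. Differentiation under the integral gives $\phi_2<0$ on
$[0,\frac34]$. So $\phi=(\phi_1,\phi_2)$ never vanishes. By Abel's inversion formula,
$\int_s^1(r-s)^{\alpha-1}\phi_i(r)\,dr$ is a constant multiple of
$(1-s)^\alpha\chi_i(s)$.

Let $v(r)=r^{-\alpha}\phi(r)$ on $[t_0,1]$, and $v=v(t_0)$ on $[0,t_0]$. Then $k=0$ on
$[t_0,\frac12]$. Hence $\int_0^1v\cdot dB=\xi_0+\xi_1$, where $\xi_0$ is
$\cE_{t_0}$-measurable and $\xi_1$ depends only on the increments of $\tilde W$ after
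time $\frac12$. Since $2\alpha<1$, we can choose $t_0$ so small that
\[
\int_0^{t_0}|v|^2dt\le z:=\frac18\int_{t_0}^{1/2}|v|^2dt .
\]
Put $A=-v(v')^{\top}/|v|^2$, so that $A^{\top}v=-v'$. Choose $X_0$ with
$v(0)\cdot X_0=-z$. Let $G(x)=\gamma(v(1)\cdot x)$, where
$\gamma(y)=\sqrt{y^2+\varepsilon^2}$. This function is convex, and
$|y|\le\gamma(y)\le y\gamma'(y)+\varepsilon$.

Define $\cT\eta=\int_0^1|v(t)|^2E[\eta|\cE_t]\,dt$, and let $\cT_1$ be the same
integral over $[\frac12,1]$. These operators on $L^2$ are symmetric, nonnegative
definite and order preserving. Let $c_*$ and $c_1$ be the integrals of $|v|^2$ over
$[0,1]$ and $[\frac12,1]$. The control $u_t=v(t)E[\eta|\cE_t]$ costs
$\frac12E[\eta\cT\eta]$ and leads to
\[
v(1)\cdot X_1=\zeta(\eta):=-z+\cT\eta+\varepsilon(\xi_0+\xi_1).
\]
Its adjoint process is $p_t=v(t)E_t\gamma'(\zeta(\eta))$. So the maximum condition
holds if $\eta=\gamma'(\zeta(\eta))$.

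\textit{The second half of the interval.} Iterate the order preserving map
$\eta\mapsto\tilde\eta=\gamma'(z+\cT_1\eta+\varepsilon\xi_1)$, starting from $1$. The
iterates decrease to a fixed point $\eta_1$, which depends only on the increments of
$\tilde W$ after time $\frac12$. Put
\[
F(\eta)=E\gamma(z+\cT_1\eta+\varepsilon\xi_1)-\tfrac12E[\eta\cT_1\eta].
\]
Convexity of $\gamma$ gives
$F(\tilde\eta)-F(\eta)\ge\frac12E[(\tilde\eta-\eta)\cT_1(\tilde\eta-\eta)]\ge0$.
Therefore
\[
z+\tfrac12c_1\le F(1)\le F(\eta_1)\le zE\eta_1+\tfrac12c_1+\varepsilon(1+E|\xi_1|).
\]
Thus $E\eta_1\ge\frac12$ for small $\varepsilon$.

\textit{The extremal.} Let $\eta_*=\eta_1$ on the event $\{\varepsilon\xi_0\ge-z\}$,
and $\eta_*=-1$ elsewhere. On this event, the intervals $[0,t_0]$ and $[t_0,\frac12]$
contribute at least $-z$ and $4z$ to $\cT\eta_*$. So
$\zeta(\eta_*)\ge z+\cT_1\eta_1+\varepsilon\xi_1$ there, and
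$\eta_*\le\gamma'(\zeta(\eta_*))$ everywhere. The iterates of
$\eta\mapsto\gamma'(\zeta(\eta))$ starting from $\eta_*$ therefore increase to a fixed
point $\eta$. For small $\varepsilon$ we have $E\eta\ge E\eta_*\ge0$. The reward of
the corresponding control is at most
\[
E[\eta\,\zeta(\eta)]+\varepsilon-\tfrac12E[\eta\cT\eta]\le\tfrac12c_*+C\varepsilon .
\]
The deterministic control $u=-v$ earns at least $z+\frac12c_*$. For small
$\varepsilon$, the control $u_t=v(t)E[\eta|\cE_t]$ thus satisfies the maximum
principle and is not optimal.
\end{example}

\end{document}
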